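# Optimal Replica Placement in Overlapping Hierarchies Is Local When Replication and Overlap Are Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

A storage server depends on several hierarchies at once, such as power, network and cooling. Mills, Chandrasekaran and Mittal showed how to place the replicas of many blocks optimally when there is one hierarchy and the replication factors are close to one another. We study the same problem when hierarchies overlap. Suppose that each server belongs to at most $h$ hierarchies, of any depth, and that each block has at most $\rho$ replicas. We prove that optimality is then a local property. Every suboptimal solution can be improved by moving at most $K$ blocks, where $K$ depends only on $h$ and $\rho$. This holds for the lexicographic failure aggregate and for every sum of convex functions of the failure numbers. For fixed $h$ and $\rho$, we obtain an exact algorithm that places $m$ blocks in a model with $n$ nodes in time $(n+m)\log^{O(1)}(n+m)$. It also restores optimality after a block or a unit of capacity is added or removed, in polylogarithmic time and with a constant number of moves. Our bound is $K=2^{2^{O(h\rho^3\log(h\rho))}}$. A doubly exponential dependence on $h$ is necessary already for $\rho=3$, both for $K$ and, under the Exponential Time Hypothesis, for the running time.

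## 1. Introduction

Replication protects data only when the replicas do not fail together. Storage systems therefore group servers into nested *failure domains* and spread each block of data across them. One tree of domains rarely describes a whole data center, however. Servers under different switches may share a power feed, and servers on different feeds may be upgraded together. A placement that is well spread in one hierarchy can be concentrated in another. Blocks also compete for space, so they cannot be placed independently.

Mills, Chandrasekaran and Mittal [1] proposed an objective for this setting, the *failure aggregate*. It first minimizes the number of events that disable the most replicas of a block, then the number that disable one fewer, and so on. For one tree, they solve the single-block problem in time $O(n+\rho\log\rho)$. Their algorithm for $m$ blocks has a factor $m^{O(\delta^2)}$ in its running time, where the *skew* $\delta$ is the range of the replication factors. They ask whether the multi-block problem is fixed-parameter tractable, and they ask for exact algorithms beyond trees. Their sequel [2] treats a single block in *multitrees*, which are overlapping hierarchies with one root each. When $\rho$ is unbounded, that problem is NP-hard with three roots. On the subclass of untangled multitrees with $k$ roots, it is solved in time $O(n^2\rho^{2k+3})$.

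This leaves open the case closest to practice: a few hierarchies, a few replicas per block, and very many blocks. To our knowledge, no polynomial-time algorithm was known even for three hierarchies and three replicas per block. An operator also needs to know how much data must move to keep a solution optimal as the system changes.

Other work on failure-aware placement has different aims. Korupolu and Rajaraman [3] place one job in one hierarchy against adversarial or random failures. CRUSH [4] limits data movement by hashing, but does not optimize the placement. With one hierarchy, a copy of the tree for each block yields a flow network, so the fair flows of Frank and Murota [5] apply. The hardness result of [2] rules out a general reduction of this kind for three hierarchies unless P = NP. A precursor for overlapping domains is Alon's theorem on decomposing a graph into matchings of a fixed size [6]. In our terms, it concerns servers that lie in two flat domains each.

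Bounds on data movement can be derived from the sensitivity of integer programs [7, 8], as in scheduling with bounded migration [9]. These bounds grow with the dimensions of the program, and our program has a capacity constraint for every server. Our main task is to show that a bounded number of constraints can stand in for all of them.

**Our Contributions:** Let every server lie in at most $h$ hierarchies and every block have at most $\rho$ replicas. We prove that a solution which cannot be improved by moving $K(h,\rho)$ blocks is globally optimal. We also prove that a unit change which leaves the instance feasible can be absorbed by moving $O(K)$ blocks (Theorem 1). The bound does not depend on the number of servers, the number of blocks, the capacities or the depth.

From this we derive a deterministic algorithm that is fixed-parameter tractable in $h+\rho$. For fixed parameters it takes near-linear total time and polylogarithmic time per update (Theorem 2). This answers the two questions of [1] together, with $\rho$ rather than the skew as the parameter. Finally, we show that for $\rho=3$ the best possible $K$ lies between $2^{2^{\Omega(h)}}$ and $2^{2^{O(h\log h)}}$, and we give a conditional lower bound of the same form on the running time (Theorem 3). Our constants are far too large for direct implementation.

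**Roadmap:** Section 2 defines the model. Section 3 proves the locality property, and Section 4 turns it into an algorithm. Section 5 gives the lower bounds, and Section 6 lists open problems. Two standard constructions are deferred to the appendices.

## 2. Modeling

Let $L$ be a set of servers. Throughout, $\rho\ge2$ is an upper bound on the number of replicas of a block. A node of a rooted tree counts as lying both above and below itself.

**Definition 1 (failure model).** A *failure model* is a forest of rooted trees, called *hierarchies*, with node set $V$ and $n=|V|$. Its leaves are called *ports* and are labeled by servers. Every server has at least one port, and at most one in each hierarchy. The *overlap* is the largest number of ports of a server. We write $L_u$ for the set of servers with a port below $u$.

Overlap one includes the trees of [1]. A multitree with $k$ roots gives a model of overlap at most $k$, by taking a copy of the tree below each root. The total number of hierarchies is unrestricted. Hence any failure graph in which each server is reachable from at most $h$ vertices also gives a model of overlap at most $h$, by taking a star for each vertex.

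A server of capacity $c$ hosts $c$ *slots*. A *placement* is a set of between $1$ and $\rho$ slots on distinct servers. A *multi-placement* is a family of pairwise disjoint placements, which we also call its *blocks*. The *failure number* $f(u,P)$ is the number of slots of $P$ hosted in $L_u$.

**Definition 2 (convex cost).** Each node $u$ has weights $w_u(1)\le\dots\le w_u(\rho)$. These are integers, or integer vectors of length $\rho+1$ in lexicographic order. We set

$$\operatorname{cost}(P)=\sum_{u\in V}\ \sum_{i=1}^{f(u,P)}w_u(i),\qquad \operatorname{cost}(\mathcal P)=\sum_{P\in\mathcal P}\operatorname{cost}(P).$$

The failure aggregate of [1] lists, for $i=\rho,\dots,0$, the number of pairs $(u,P)$ with $f(u,P)=i$. Let $\mathbf e_i$ be the unit vector for the entry that counts failure number $i$. The weights $w_u(i)=\mathbf e_i-\mathbf e_{i-1}$ increase with $i$, and the resulting cost differs from the aggregate by a constant. A vertex that is copied into several hierarchies receives zero weights in all copies but one.

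**Problem 1 (Optimal Multi-block Placement in Overlapping Hierarchies).** Fix a failure model and a convex cost. An *instance* consists of a set of slots and a multiset of $m$ sizes from $\{1,\dots,\rho\}$. A multi-placement is *feasible* if it uses only these slots and its blocks have exactly these sizes. Find a feasible multi-placement of minimum cost, or report that none exists.

The *distance* between two instances is the number of slots and sizes that must be added or removed to turn one into the other. In running times, slots are given by their number on each server, and arithmetic on weights and capacities takes unit time. We read $\log x$ as $\max(2,\log_2x)$.

## 3. The Locality Property for Optimal Multi-placements

**Theorem 1.** There is a number $K=K(h,\rho)=2^{2^{O(h\rho^3\log(h\rho))}}$ such that the following hold for every failure model of overlap at most $h$, every convex cost, and all instances with sizes at most $\rho$.

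(a) If a feasible multi-placement $\mathcal P$ is not optimal, there is a cheaper feasible $\mathcal Q$ with $|\mathcal P\setminus\mathcal Q|\le K$.

(b) Let $I$ and $I'$ be feasible instances at distance $k$, and let $\mathcal P$ be optimal for $I$. Then $I'$ has an optimal solution $\mathcal Q$ with $|\mathcal P\setminus\mathcal Q|\le(k+1)K$.

The difference between two solutions can be pictured as a bipartite graph, in which two blocks are adjacent if they share a slot. A component with the same block sizes on both sides can be exchanged on its own. The graph may well be connected, however. The next lemma says that one side can be rearranged, at no cost, so that a small part splits off.

**Lemma 1 (splitting).** Let $\mathcal P$ and $\mathcal Q$ be multi-placements, and let some slots be *marked*. Let $k$ be an upper bound on the number of marked slots plus the size of the symmetric difference of the two multisets of block sizes. Suppose that $|\mathcal P|>(k+1)K$. Then there are a multi-placement $\mathcal Q'$ and subfamilies $\mathcal A\subseteq\mathcal P$ and $\mathcal B\subseteq\mathcal Q'$ such that:

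1. $\mathcal Q'$ uses the same slots and sizes as $\mathcal Q$, and $\operatorname{cost}(\mathcal Q')\le\operatorname{cost}(\mathcal Q)$;
2. $\mathcal A$ and $\mathcal B$ have the same multiset of sizes, use no marked slot, and $1\le|\mathcal A|\le K$;
3. a slot used by both $\mathcal P$ and $\mathcal Q$ is used by $\mathcal A$ if and only if it is used by $\mathcal B$.

*Proof of Theorem 1.* For (a), put $I'=I$ and $k=0$, and consider all feasible multi-placements cheaper than $\mathcal P$. For (b), consider all optimal solutions of $I'$. In either case, choose among them a $\mathcal Q$ that minimizes $|\mathcal P\setminus\mathcal Q|$.

Suppose that $|\mathcal P\setminus\mathcal Q|>(k+1)K$. Mark the slots that belong to only one of the two instances, and apply Lemma 1 to $\mathcal P\setminus\mathcal Q$ and $\mathcal Q\setminus\mathcal P$. Put

$$\mathcal P^*=(\mathcal P\setminus\mathcal A)\cup\mathcal B,\qquad \mathcal Q^*=(\mathcal P\cap\mathcal Q)\cup(\mathcal Q'\setminus\mathcal B)\cup\mathcal A.$$

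By properties 1 and 3, each family consists of disjoint placements. By property 2, they are feasible for $I$ and $I'$ respectively. Moreover,

$$\operatorname{cost}(\mathcal P^*)+\operatorname{cost}(\mathcal Q^*)\le\operatorname{cost}(\mathcal P)+\operatorname{cost}(\mathcal Q).$$

Now $\mathcal P^*$ is not cheaper than $\mathcal P$. In (a) this follows from the choice of $\mathcal Q$, since $|\mathcal P\setminus\mathcal P^*|\le K$. In (b) it follows from optimality. Hence $\operatorname{cost}(\mathcal Q^*)\le\operatorname{cost}(\mathcal Q)$. But $\mathcal Q^*$ shares more blocks with $\mathcal P$ than $\mathcal Q$ does, a contradiction. ∎

The rest of this section proves Lemma 1.

### 3.1. Crossing Aligned Placements

Number the slots of a placement $q$ as $q[1],\dots,q[|q|]$, and call the indices *roles*. The *trace* of $q$ at a node $u$ is the set of roles whose slots are hosted in $L_u$. Two numbered placements of equal size are *aligned* if, at every node, one of their traces contains the other.

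**Lemma 2.** Let $q_1,\dots,q_d$ be disjoint, pairwise aligned placements, and let $A_1,\dots,A_d$ partition their roles. For $t\in\mathbb Z_d$, let $q'_t$ take the roles in $A_a$ from $q_{a+t}$, for every $a$, with indices modulo $d$. Then the $q'_t$ are placements that partition the same slots, and their total cost is at most that of the $q_a$.

*Proof.* Fix a node $u$. Let $U_a$ and $U'_t$ be the old and new traces at $u$. Every role occurs equally often in the two lists. The $U_a$ form a chain, so we can order the roles to make each $U_a$ a prefix. Let $E$ consist of the first $i$ roles, or all roles if there are fewer. Then

$$\sum_t(|U'_t|-i)^+\le\sum_t|U'_t\setminus E|=\sum_a|U_a\setminus E|=\sum_a(|U_a|-i)^+,\tag{1}$$

with equality for $i=0$. Taking $u$ to be a port and $i=1$ shows that no $q'_t$ uses a server twice. A trace of size $s$ at $u$ costs

$$s\,w_u(1)+\sum_{i=1}^{\rho-1}(s-i)^+\big(w_u(i+1)-w_u(i)\big).$$

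The differences are nonnegative, so (1) gives the claim about cost. ∎

### 3.2. Finding Stand-ins from Few Classes

We would like to sort the blocks into a bounded number of classes, each pairwise aligned. This is impossible even for pairs of servers in a star: the pairs $(a,b)$ and $(b,c)$ are not aligned, and the graph of these conflicts has unbounded chromatic number. Instead we give each class a probability distribution of *stand-ins*, chosen so that passing to stand-ins rarely creates a conflict.

A *stem* is a downward path in the forest from some node, its *top*, to a leaf, its *end*. Two stems are *parted* if they lie in different trees or their tops are distinct siblings.

**Lemma 3 (stand-ins).** Let $S\ge1$, $N\ge\max(S,256)$, $R=N^{7S}$ and $\eta>0$. Let $X$ be a finite set whose elements have at most $2^S$ different *shapes*. Each shape comes with at most $S$ indices, and an element of that shape has one stem for each index.

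Then there are at most $R$ *classes*. Each class $\pi$ has a distribution $\mu_\pi$ on $X$ that gives every element probability at most $\eta$. All but at most $2R/\eta$ elements $x$ receive a class $\pi(x)$, and the following hold.

(i) The distribution $\mu_{\pi(x)}$ is supported on elements with the shape of $x$.

(ii) Suppose that $x$ and $y$ receive classes, and that stem $\alpha$ of $x$ and stem $\beta$ of $y$ are parted. Draw $x'\sim\mu_{\pi(x)}$ and $y'\sim\mu_{\pi(y)}$ independently. Then stem $\alpha$ of $x'$ and stem $\beta$ of $y'$ share a node with probability at most $1/N$.

It is essential that $R$ does not depend on $\eta$. The first step of the proof follows the familiar alternative between a spread family and a small piercing set [10, 11], with the linear programming argument used for $d$-intervals [12]. The second step uses the counting of light edges from [13].

*Proof.* A *pattern* specifies a shape and gives each index $\alpha$ of that shape one of three states:

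- *free*, which imposes no condition;
- *guided* by a leaf $z$, which requires $\operatorname{top}_\alpha(x)$ to lie above $z$;
- *pinned* at a node $B$, which requires $\operatorname{top}_\alpha(x)=B$.

Let $X_\pi$ be the set of elements that satisfy pattern $\pi$. The *rank* of $\pi$ is the number of guided indices plus twice the number of pinned ones, so it is at most $2S$. If $\alpha$ is guided by $z$ and $B$ lies above $z$, let $\pi[\alpha\to B]$ be the pattern obtained by pinning $\alpha$ at $B$.

**Step 1: successors of a pattern.** For a pattern $\pi$, maximize $\sum_{x\in X_\pi}\mu(x)$ subject to $0\le\mu(x)\le\eta$ and

$$\sum_{x:\ z\text{ below }\operatorname{top}_\alpha(x)}\mu(x)\le\frac1N\qquad\text{for every free }\alpha\text{ and every leaf }z.\tag{2}$$

Call $\pi$ *rich* if the optimum is at least $1$, and *poor* otherwise.

Suppose that $\pi$ is poor. By duality there are numbers $\lambda_\alpha(z)\ge0$ and $\gamma(x)\ge0$ with $\sum\lambda_\alpha(z)<N$, $\sum\gamma(x)<1/\eta$, and

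$$\gamma(x)+\sum_{\alpha\text{ free}}\lambda_\alpha(\operatorname{top}_\alpha(x))\ge1\qquad(x\in X_\pi).$$

Here $\lambda_\alpha(u)$ denotes the sum over the leaves below $u$. Call $x$ *exceptional for $\pi$* if $\gamma(x)\ge1/2$. There are fewer than $2/\eta$ such elements.

For each free $\alpha$, take the lowest nodes $u$ with $\lambda_\alpha(u)>1/(2S)$, and choose a leaf $z$ below each. Guiding $\alpha$ by such a leaf gives a *successor* of $\pi$. For fixed $\alpha$ these nodes have disjoint subtrees, so there are at most $2SN$ successors in all. Every non-exceptional $x\in X_\pi$ has a free index with $\lambda_\alpha(\operatorname{top}_\alpha(x))>1/(2S)$, and therefore satisfies a successor.

Suppose that $\pi$ is rich. Scale an optimal solution down to a probability distribution $\mu_\pi$. For each index $\alpha$ guided by a leaf $z$, consider the pairs of distinct siblings $B,B'$ with $B$ above $z$. Declare $\pi[\alpha\to B]$ a successor whenever

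$$\Pr_{x'\sim\mu_\pi}\big[\operatorname{end}_\alpha(x')\text{ is below }B'\big]>1/N.\tag{3}$$

For fixed $\alpha$ the nodes $B'$ have disjoint subtrees, so there are at most $SN$ successors in all. In both cases, a successor has rank one more than $\pi$.

**Step 2: a small closed family.** We construct a family $\Pi$ that contains the all-free pattern of every shape, is closed under successors, and has the following property.

(∗) Let $\pi,\pi'\in\Pi$, and let $B,B'$ be distinct siblings. If $\pi$ guides $\alpha$ by a leaf below $B$, and $\pi'$ guides $\beta$ by a leaf below $B'$, then $\Pi$ contains $\pi[\alpha\to B]$ or $\pi'[\beta\to B']$.

Give each pattern the weight $\omega(\pi)=N^{-3\operatorname{rank}(\pi)}$. Give each node $B$ a counter $\operatorname{paid}(B)$, initially zero. Start with the all-free patterns. Add one pattern at a time, either a missing successor or a repair of a violation of (∗). To make a repair, name the two sides so that

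$$\operatorname{paid}(B)+\omega(\pi)\le\operatorname{paid}(B')+\omega(\pi').\tag{4}$$

Then add $\pi[\alpha\to B]$ and increase $\operatorname{paid}(B)$ by $\omega(\pi)$. There are finitely many patterns, so the process ends.

We claim that the total weight $\Omega$ of $\Pi$ never exceeds $2\cdot2^S$. This holds initially. If it holds before an addition, then $\Omega\le3\cdot2^S$ just after it. Consider that moment.

For each $\pi\in\Pi$ and each guided index of $\pi$, put a *token* of weight $\omega(\pi)$ on the guiding leaf. Let $W(B)$ be the weight of the tokens below $B$; this quantity only grows during the process. A token is paid for at most once at each node, so $\operatorname{paid}(B)\le W(B)$. In (4), the token of $(\pi',\beta)$ has not been paid for at $B'$, so the right side is at most $W(B')$. Hence a positive $\operatorname{paid}(B)$ is also at most $W(B')$ for some sibling $B'\ne B$.

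At each internal node choose a child of largest $W$, and call the other children *light*. Use the first bound for light children and the second for chosen children. This gives

$$\sum_B\operatorname{paid}(B)\le2\sum_{B\text{ light}}W(B).$$

The value of $W$ at least doubles from a light node to its parent. Each token weighs at least $N^{-6S}$, and all tokens together weigh at most $S\Omega\le2^{3S}$. So each token lies below at most $3S+6S\log N$ light nodes. Adding up the initial patterns, the successors and the repairs, we obtain

$$\Omega\le2^S+\frac{2SN\,\Omega+2S\Omega\,(3S+6S\log N)}{N^3}\le2^S+\frac{8+12\log N}{N}\,\Omega\le2^S+\frac\Omega2.$$

This proves the claim. Consequently $|\Pi|\le2^{S+1}N^{6S}\le R$.

**Step 3: assigning classes.** The classes are the rich patterns in $\Pi$. For each $x$, choose a pattern $\pi(x)\in\Pi$ of largest rank among those that $x$ satisfies. If this pattern is poor, then $x$ is exceptional for it, and $x$ receives no class. This affects at most $2R/\eta$ elements. Property (i) is immediate.

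For (ii), put $\pi=\pi(x)$ and $\pi'=\pi(y)$. If two stems share a node, then the end of each lies below the top of the other. So if $\alpha$ is free in $\pi$, we condition on $y'$ and apply (2). The case where $\beta$ is free in $\pi'$ is symmetric.

Otherwise, the two stems of $x'$ and $y'$ lie in the same trees as those of $x$ and $y$. We may therefore assume that $B=\operatorname{top}_\alpha(x)$ and $B'=\operatorname{top}_\beta(y)$ are distinct siblings. Three cases remain.

- *Both indices are pinned.* The new stems lie below $B$ and $B'$, so they are disjoint.
- *Both are guided.* By (∗), either $x$ or $y$ satisfies a pattern in $\Pi$ of larger rank than the one chosen for it. This is impossible.
- *One is guided, say $\alpha$, and the other is pinned.* A shared node forces $\operatorname{end}_\alpha(x')$ to lie below $B'$. If (3) held, then $x$ would satisfy the successor $\pi[\alpha\to B]$, which has larger rank. So the probability is at most $1/N$. ∎

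### 3.3. Splitting Off a Small Exchange

We use two classical tools.

The first is the Steinitz lemma [14]. Vectors in $[-1,1]^D$ that sum to zero can be ordered so that all partial sums lie in $[-D,D]^D$. In a minimal zero-sum family, the nonempty partial sums are distinct. Hence, as in [8], every zero-sum family in $\{-1,0,1\}^D$ can be partitioned into zero-sum parts of at most $(2D+1)^D$ vectors each.

The second is the local lemma [15]. Consider finitely many bad events determined by independent variables. Suppose that, for each bad event $E$, the bad events sharing a variable with $E$, including $E$ itself, have probabilities summing to at most $1/4$. Then some outcome avoids all of them. This is the general form of the lemma with parameters $2\Pr[E]$.

*Proof of Lemma 1.* Set

$$S=h\rho^3,\quad N=16h^2\rho^4,\quad R=N^{7S},\quad D=\rho(R+1),\quad T=(2D+1)^D,$$

$$\eta=\frac1{16\rho^3T},\qquad K=100\rho^5T^2R.$$

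This $K$ has the size stated in Theorem 1. By adding one-node hierarchies with zero weights, we may assume that every server has exactly $h$ ports, numbered from $1$ to $h$.

**Step 1: items and their classes.** Number the slots of each block of $\mathcal Q$. For $q\in\mathcal Q$, distinct roles $r,r'$ and $j\le h$, define the stem $\sigma(q,r,r',j)$. It consists of the nodes that lie above port $j$ of the host of $q[r]$ and above no port of the host of $q[r']$. These stems have two properties.

(A) The stems $\sigma(q,r,r',j)$ and $\sigma(q,r',r,j')$ are parted. Indeed, if the two ports lie in one tree, the tops are two children of their lowest common ancestor.

(B) If blocks $q_1,q_2$ of equal size are not aligned, then $\sigma(q_1,r,r',j)$ and $\sigma(q_2,r',r,j')$ share a node for some $r,r',j,j'$. Indeed, take a node with incomparable traces, a role $r$ in the first trace only, and a role $r'$ in the second only.

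An *item* is either a block of $\mathcal P$, or a singleton consisting of a slot used by $\mathcal Q$ but not by $\mathcal P$. Its *tag* is its size in the first case and $0$ in the second. Every slot of $\mathcal Q$ lies in exactly one item.

For an item $x$, list the blocks of $\mathcal Q$ that meet it as $q(x,1),\dots,q(x,d_x)$, where $d_x\le\rho$. Let $A(x,i)$ be the set of roles that $x$ occupies in $q(x,i)$. The *shape* of $x$ consists of its tag and the list of pairs $(|q(x,i)|,A(x,i))$. There are at most $(\rho+1)2^{(\rho+1)\rho}\le2^S$ shapes. Give $x$ the stems $\sigma(q(x,i),r,r',j)$, indexed by $(i,r,r',j)$. There are at most $S$ of these.

Apply Lemma 3 to the items that contain no marked slot. Call an item *good* if it receives a class. The number $b$ of all other items satisfies

$$b\le k+2R/\eta=k+32\rho^3TR.$$

Call a block of $\mathcal Q$ *retained* if all items meeting it are good. At most $\rho b$ blocks are not retained.

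**Step 2: a small zero sum.** Take one coordinate for each pair $(\pi,i)$, where $\pi$ is a class and $i\le\rho$, and one for each size $1,\dots,\rho$. There are at most $D$ coordinates. Define the following vectors.

- A good item $x$ has $+1$ at $(\pi(x),i)$ for each $i\le d_x$. If its tag is positive, it also has $+1$ at that size.
- A retained block $q$ has $-1$ at $(\pi(x),i)$ whenever $q(x,i)=q$. It also has $-1$ at size $|q|$.

The pair $(\pi(x),i)$ determines $A(x,i)$, and different items occupy different roles of $q$. So no coordinate is used twice in one vector.

Consider the sum of all these vectors. The $+1$ of $x$ at $(\pi(x),i)$ is cancelled unless $q(x,i)$ is not retained. These coordinates therefore contribute at most $(\rho-1)\rho b$ to the $\ell_1$-norm of the sum. The size coordinates contribute at most $k+b+\rho b$. Hence we can make the sum zero by adding at most $k+2\rho^2b$ signed unit vectors.

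Partition the resulting family into zero-sum parts of at most $T$ vectors. The number of original vectors is at least

$$|\mathcal P|-b>(k+1)K-b\ge T(k+2\rho^2b),$$

because $b+T(k+2\rho^2b)\le4\rho^2Tk+96\rho^5T^2R$. So some part contains no added vector. Let it consist of the items $X_0$ and the blocks $\mathcal Q_0$. Item vectors are nonnegative and nonzero, so $\mathcal Q_0$ is nonempty. The sizes in $\mathcal Q_0$ are exactly the positive tags in $X_0$.

For $q\in\mathcal Q_0$, let $(x_1,i_1),\dots,(x_d,i_d)$ be the pairs with $q(x_a,i_a)=q$. Here $d\le\rho$, and the sets $A_a=A(x_a,i_a)$ partition the roles of $q$. The items $x_a$ need not belong to $X_0$. However, we can match the $+1$ entries with the $-1$ entries in each coordinate. This gives items $\psi(q,a)\in X_0$ of class $\pi(x_a)$ such that

$$(q,a)\longmapsto(\psi(q,a),i_a)$$

is a bijection onto the pairs $(x,i)$ with $x\in X_0$ and $i\le d_x$.

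**Step 3: drawing stand-ins.** For every $x\in X_0$ and $t\in\mathbb Z_\rho$, independently draw an item $Y(x,t)\sim\mu_{\pi(x)}$. There are at most $\rho T$ such variables. For each $q\in\mathcal Q_0$ and $t\in\mathbb Z_\rho$, form a *group* consisting of

$$y_a=Y(\psi(q,a),\,t+a)\quad\text{and}\quad q_a=q(y_a,i_a)\qquad(a=1,\dots,d).$$

The shifts by $a$ ensure that a group uses $d$ different variables. By the bijection, each variable $Y(x,t)$ is used with each $i\le d_x$ in exactly one group. By Lemma 3(i), the block $q_a$ has size $|q|$, and $y_a$ occupies the roles $A_a$ in it.

We define two kinds of bad events, each depending on two variables.

The first kind is that two blocks $q_a,q_{a'}$ of a group are not aligned. Stem $(i_a,r,r',j)$ of $x_a$ and stem $(i_{a'},r',r,j')$ of $x_{a'}$ both come from the block $q$, so they are parted by (A). The items $y_a$ and $y_{a'}$ are independent draws from the classes of $x_a$ and $x_{a'}$. By (B), Lemma 3(ii) and a union bound, the event has probability at most $\rho^2h^2/N=1/(16\rho^2)$. Each variable occurs in fewer than $\rho^2$ such events.

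The second kind is that two variables draw the same item, or items that meet a common block of $\mathcal Q$. Given one draw, at most $\rho^2$ items are excluded for the other. So the probability is at most $\rho^2\eta=1/(16\rho T)$. Each variable occurs in fewer than $\rho T$ such events.

The bad events involving any one variable thus have probabilities summing to at most $1/8$. By the local lemma, we can fix an outcome in which none occurs.

**Step 4: crossing.** The drawn items are now distinct, and so are the blocks $q_a$ over all groups. Apply Lemma 2 to each group, and let $\mathcal Q'$ be the result of these replacements in $\mathcal Q$. This gives property 1.

In each group, the new block with shift zero is $\bigcup_a(y_a\cap q_a)$. Let $\mathcal B$ consist of these blocks, and let $\mathcal A$ consist of the drawn items with positive tag. Both families have the sizes of $\mathcal Q_0$, each repeated $\rho$ times, so $1\le|\mathcal A|\le\rho T\le K$. Both use only slots of drawn items, which are unmarked. This gives property 2.

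Finally, $\mathcal B$ uses exactly those slots of $\mathcal Q$ that lie in drawn items. For a slot also used by $\mathcal P$, the item containing it is its block in $\mathcal P$. This gives property 3. ∎

## 4. Solving Multi-block Replica Placement

An *update* adds or removes one slot or one block.

**Theorem 2.** For overlap at most $h$, sizes at most $\rho$ and any convex cost, there is a deterministic algorithm with the following guarantees. Let $\tau=2^{2^p}\log^p(n+m)$ for a suitable $p=(h\rho)^{O(1)}$.

The algorithm starts from an instance with no blocks, using $O(n\tau)$ preprocessing time. It then maintains an optimal multi-placement in $O(\tau)$ worst-case time per update, rejecting any update that would make the instance infeasible. An update moves at most $(\rho+1)K+1$ blocks. In particular, Problem 1 can be solved in time $O((n+m)\tau)$.

For each fixed $\varepsilon>0$ we have $\log^px\le p^{O(p)}x^\varepsilon$. So Problem 1 is fixed-parameter tractable in $h+\rho$.

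Theorem 1 says that only a few blocks need to move, but trying all choices would put $K$ in the exponent of $n+m$. We avoid this by making the cost additive over replicas.

### 4.1. Replacing Convex Costs by Prices

A set $O\subseteq V$ *fits* an ordered pair $(a,b)$ of distinct servers if two conditions hold. It contains every node $u$ with $a\in L_u$ and $b\notin L_u$, and it contains no node $u$ with $b\in L_u$ and $a\notin L_u$.

**Lemma 4.** There is a family $\mathcal O$ of $(\log n)^{O(h^2)}$ subsets of $V$ such that every ordered pair of distinct servers is fitted by some member. It can be constructed in time $n(\log n)^{O(h^2)}$.

The proof is in Appendix A.

A *template* $\theta$ of size $s\le\rho$ chooses a set $O_{rr'}\in\mathcal O$ for each pair of roles $r<r'\le s$. At a node $u$, role $r$ *beats* $r'$ if $u\in O_{rr'}$, and otherwise $r'$ beats $r$. Sort the roles by decreasing number of wins at $u$, breaking ties by index. Let $\operatorname{pos}_u(r)$ be the position of $r$ in this order. The *price* of server $\ell$ in role $r$ is

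$$\operatorname{price}_\theta(\ell,r)=\sum_{u:\ \ell\in L_u}w_u(\operatorname{pos}_u(r)),$$

provided that $r$ comes first at every port of $\ell$. Otherwise the price is infinite.

**Lemma 5.** If $\sum_r\operatorname{price}_\theta(\ell_r,r)$ is finite, then the servers $\ell_1,\dots,\ell_s$ are distinct, and a placement on them costs at most this sum. For any distinct servers $\ell_1,\dots,\ell_s$, some template gives equality.

*Proof.* Only one role comes first at a port, so the servers are distinct. At any node, the roles in the trace have distinct positions. Since the weights are nondecreasing, the inequality follows.

For equality, choose $O_{rr'}$ to fit $(\ell_r,\ell_{r'})$. Let $U$ be the trace at a node. Every role in $U$ beats every role outside it. So roles in $U$ have at least $s-|U|$ wins, and all other roles have fewer. Hence $U$ occupies the first $|U|$ positions. ∎

### 4.2. An Exact Algorithm for Optimal Multi-placements

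*Proof of Theorem 2.* Let $\mathcal P$ be the current optimum. Removing a vacant slot preserves its optimality. So does removing a block together with all its slots. To remove a block or an occupied slot, we first do the latter and then add back whatever should remain. It therefore suffices to handle the addition of at most $\rho$ slots and blocks in total. At most one of these is a block, which we call *pending*.

In this section an *item* is a block of $\mathcal P$, tagged by its size, or a vacant slot, tagged $0$. Put $K'=4\rho^2K$. A *move* selects at most $K'$ items, dissolves the selected blocks, and forms new disjoint placements from the selected slots. Their sizes must be those of the dissolved blocks and of the pending block, if there is one.

Every move gives a feasible solution. Conversely, suppose that the new instance is feasible. By Theorem 1(b), some optimum dissolves at most $(\rho+1)K$ blocks, and it uses at most $\rho((\rho+1)K+1)$ vacant slots. These total at most $K'$ items. So it suffices to find a cheapest move among those dissolving at most $(\rho+1)K$ blocks. We consider only such moves.

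**Jobs.** A *job* consists of a tag $s$ and a list of at most $\max(s,1)$ pairs (template, role). An item with tag $s$ performs the job by supplying a different slot for each pair. Its *charge* is the least total price of doing so, minus its own cost if it is a block. The number of jobs is at most $(\log n)^{p_0}$, where $p_0=O(h^2\rho^3)$.

A *plan* is a multiset of at most $K'$ jobs that satisfies three conditions:

1. at most $(\rho+1)K$ jobs have positive tags;
2. all roles of any one template occur equally often;
3. the sizes of the resulting copies of templates are the positive tags together with the pending size, if any.

By Lemma 5, assigning distinct items to the jobs of a plan at finite total charge gives a move that changes the cost by at most that charge. Conversely, every move gives an assigned plan whose charge is at most its change in cost. So the cheapest move corresponds to the cheapest assigned plan.

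**Pruning.** For each job, keep only the $K'$ items of lowest charge, or all eligible items if there are fewer. If an assigned plan uses any other item for that job, one of the kept items is unused and can replace it. So pruning preserves the optimum.

We precompute all prices by summing along root paths. For each job, we maintain a balanced search tree of eligible items ordered by charge. The vacant slots of a server share one entry with a counter. This lets us extract a pruned set $Z$ of at most $K'(\log n)^{p_0}$ items.

**Shrinking.** Restrict the failure model to the servers that occur in $Z$. Merge each node that has one child into that child, adding their weights. Costs on these servers are unchanged, and at most $\nu=2h\rho|Z|$ nodes remain. With precomputed root-path sums and lowest common ancestor queries, this takes time polynomial in $\nu$ and $\log n$.

Recompute templates and jobs in the smaller model, and prune again. Repeat until $Z$ stops shrinking. At that point $\nu\le2h\rho K'(\log\nu)^{p_0}$. Since $(\log\nu)^{p_0}\le p_0^{O(p_0)}\sqrt\nu$, we get $\log\nu=O(\log K+p_0\log p_0)$. The number of jobs is then $J=2^{(h\rho)^{O(1)}}$.

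**Finishing.** Enumerate the at most $(K'+1)^J$ plans, and solve an assignment problem for each. Carry out the cheapest move and update the search trees. If no move exists, reject the update and restore the previous state.

Enumeration takes time $2^{2^{(h\rho)^{O(1)}}}$. All other work in an update is polynomial in $K'$, $(\log n)^{p_0}$ and $\log(n+m)$. This gives the stated bound. To solve Problem 1, insert the $m$ blocks one at a time. Some insertion is rejected exactly when the instance is infeasible. ∎

## 5. Hardness of Replica Placement as the Overlap Grows

Unless P = NP, a polynomial-time algorithm needs some restriction on $\rho$ once $h\ge3$ [2]. We now show that a restriction on $h$ is needed as well, and that our dependence on it has the right form.

**Theorem 3.** The following hold for the failure aggregate, with all blocks of size three.

(a) There are instances with at most $h$ hierarchies and $m=2^{2^{\Omega(h)}}$ blocks that have a suboptimal solution $\mathcal P$ which can be improved only by moving all $m$ blocks. Moreover, $\mathcal P$ is optimal if one vacant slot is removed.

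(b) Under the Exponential Time Hypothesis, Problem 1 cannot be solved in time $2^{2^{o(h)}}(n+m)^{O(1)}$.

Both parts encode a graph with logarithmically many hierarchies. A similar compression of the parameter gives the doubly exponential lower bound for edge clique cover [16]. The next lemma is a variant of a result of Alon [17] and is proved in Appendix B.

**Lemma 6.** Let $H$ be a graph with $\nu$ vertices and maximum degree at most six. In polynomial time one can find $O(\log\nu)$ independent sets such that every two nonadjacent vertices lie together in one of them.

*Proof of Theorem 3.* Let the vertices of such a graph $H$ be the servers. For each independent set from Lemma 6, build a hierarchy with all ports at depth two. The ports of the set share a parent, and every other port has a parent of its own.

A placement of size three is a triangle of $H$ exactly when no node other than a root has failure number above one. So all multi-placements consisting of $m$ triangles have the same aggregate, and it is better than that of any other multi-placement of $m$ triples.

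(b) Give every server one slot and take $m=\nu/3$. An optimal solution then decides whether $H$ can be partitioned into triangles. Under the hypothesis, this cannot be done in time $2^{o(\nu)}$, even for maximum degree four [18]. Since $h=O(\log\nu)$, the claim follows.

(a) Take *link* servers $u_1,\dots,u_d$ and $v_1,\dots,v_d$. Take also $d$ grids of size $3\times3$, with rows and columns numbered $0,1,2$. Each off-diagonal cell is a server. In grid $i$, complete row $j$ and column $j$ to triples as follows.

- If $j=0$, the row gets $u_i$ and the column gets $v_i$.
- If $j>0$ and $i+j\le d$, the row gets $v_{i+j}$ and the column gets $u_{i+j}$.
- If $i+j>d$, the row and the column share one new server.

Let $H$ join any two servers that lie in a common triple. It has $O(d)$ vertices and maximum degree at most six.

The triples are the only triangles of $H$. Indeed, any other triangle would have its edges in three different, pairwise intersecting triples. Link servers are pairwise nonadjacent, and every other server belongs to one grid, so these triples would lie in one grid. But the rows of a grid are pairwise disjoint, and so are its columns.

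Let $F_i$ be the Fibonacci numbers, with $F_1=1$ and $F_i=0$ for $i\le0$. Let $\mathcal P$ use each column of grid $i$ exactly $F_i$ times, and let $\mathcal Q$ use each row $F_i$ times. Server $u_i$ has load $F_{i-1}+F_{i-2}$ in $\mathcal P$ and load $F_i$ in $\mathcal Q$. For $v_i$ the two loads are reversed. So all loads agree, except that $u_1$ holds one replica only in $\mathcal Q$, and $v_1$ holds one only in $\mathcal P$.

Give each server the larger of its two loads as its capacity. Every feasible solution then leaves exactly one slot vacant. In one hierarchy, subdivide the edge above the port of $u_1$ once, and the edge above the port of $v_1$ twice. Using these servers now adds one and two nodes, respectively, with failure number one.

Since $\mathcal P$ leaves $u_1$ vacant, a solution is better than $\mathcal P$ exactly when it consists of triangles and leaves $v_1$ vacant. The solution $\mathcal Q$ does so.

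Compare any such solution with $\mathcal P$. The six off-diagonal cells of a grid keep their loads, and they link its rows and columns in a cycle. So in grid $i$, the multiplicity of every row rises by a common amount $t_i$, and that of every column falls by $t_i$. Put $t_0=0$. The loads on the $u_i$ give $t_1=1$ and $t_i=t_{i-1}+t_{i-2}$ for $i\ge2$. Hence $t_i=F_i$. The solution uses no column, so every block has moved.

If the slot of $u_1$ is removed, then $v_1$ cannot be left vacant, and $\mathcal P$ is optimal. Finally, $m\ge F_d=2^{\Omega(d)}$ and the number of hierarchies is $O(\log d)$, so we may take $d=2^{\Omega(h)}$. ∎

## 6. Future Work

We have shown that, for bounded overlap and replication, an optimal multi-placement can be recognized and maintained by moving a bounded number of blocks at a time. For $\rho=3$, the upper and lower bounds on this number differ by a factor of $\log h$ in the top exponent.

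The dependence on $\rho$ is less clear. We do not know whether $K$ can be polynomial in $\rho$ for every fixed $h$. The exact values for two or three hierarchies and three replicas would determine whether plain local search is a practical exact method.

Our model does not cover domains that are arbitrary intervals of servers, another class proposed in [1], because their overlap is unbounded. It would be interesting to characterize the classes of failure models that have the locality property.

## Appendix A. Proof of Lemma 4

First consider one hierarchy. If it has no port of $b$, its whole node set meets the two conditions for $(a,b)$. If it has no port of $a$, the empty set does.

Suppose that it has ports of both. To an orientation of its edges, associate the set of non-root nodes whose parent edge points upward. This set meets the conditions exactly when the path from the port of $a$ to the port of $b$ is directed.

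We obtain suitable orientations from a centroid decomposition, as in [19]. It has $O(\log n)$ levels, each consisting of disjoint subtrees with designated centroids. Number the branches at each centroid, where a branch includes its edge to the centroid. Fix a level, a bit position and a bit value. At that level, orient a branch toward its centroid if its number has that value in that position, and away from it otherwise. Orient all remaining edges arbitrarily.

Every path lies in some subtree of the decomposition whose centroid it contains. It reaches the centroid through at most one branch and leaves through at most one other. So one of these orientations directs it. Including the two trivial sets, each hierarchy has $O(\log^2n)$ options, which we index in the same way for all hierarchies.

Now number the hierarchies in binary. At most $2h$ of them contain a port of $a$ or $b$, and some $2h$ or fewer bit positions distinguish these from one another. A *rule* chooses at most $2h$ positions, at most $2h$ bit strings on those positions, and an option for each string. Each hierarchy takes the option listed for its string, or the empty set if none is listed.

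The union of these sets over all hierarchies gives one member of $\mathcal O$ for each rule, and some rule fits $(a,b)$. There are $(\log n)^{O(h)}2^{O(h^2)}$ rules, and each is evaluated in time $n(h\log n)^{O(1)}$. ∎

## Appendix B. Proof of Lemma 6

Color $H$ greedily with 37 colors so that vertices at distance at most two receive different colors. The color classes are independent, and they cover all pairs of equal color.

Any two classes induce a graph of maximum degree at most one. Number its components in binary. For each order of the two colors and each bit position, take the vertices of the first color whose component has bit $0$ there, together with the vertices of the second color whose component has bit $1$. This set is independent. Two nonadjacent vertices of different colors lie in different components, so one of these sets contains both. There are $O(\log\nu)$ sets in all. ∎
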